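\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\bu}{\mathbf u}
\newcommand{\Op}{\operatorname{Op}}

\title{\textbf{The Anti-Damped Wave PDE on a Ball:\\ Backstepping Without Symmetry of the Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation on a ball of dimension $n\ge2$, actuated on the whole boundary. Its anti-damping, drift and potential are arbitrary smooth real functions of position, with no condition of symmetry, sign or size. We prove that any two such equations are equivalent under a Volterra transformation over concentric balls, bounded and boundedly invertible on the energy space. Taking the second equation to be uniformly damped gives an integral state feedback with any prescribed decay rate. The principal part of the transformation is built from the holomorphic integrating factors of attenuated X-ray tomography. The ultrahyperbolic kernel equations are then solved exactly by means of a Carleman estimate. For the plant without lower-order terms, the transformation can be taken to be the exponential of one explicit operator. Its overshoot in $L^2\times H^{-1}$, for rate $\lambda$ and radius $R$, is $e^{2\lambda R}$, which no boundary control improves.
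\end{abstract}

\newpage
\tableofcontents
\bigskip

\section{Introduction}

\subsection{Problem and literature}

A membrane or an acoustic medium occupies the ball $B=B_R=\{|x|<R\}\subset\R^n$, $n\ge2$. Its displacement obeys
\begin{equation}\label{eq:plant}
u_{tt}=\Delta u+a(x)\,u_t+b(x)\cdot\nabla u+c(x)\,u,\qquad x\in B,\ t>0,
\end{equation}
and is prescribed on the sphere $\Gamma=\partial B$,
\begin{equation}\label{eq:input}
u(x,t)=U(x,t),\qquad x\in\Gamma .
\end{equation}
Throughout, $a$, $b$ and $c$ are real and $C^\infty$ on $\bar B$. Nothing else is assumed of them. Already a constant $a>0$ puts infinitely many eigenvalues in the right half-plane.

For a string, Smyshlyaev, Cerpa and Krstic \cite{SCK} removed a spatially varying anti-damping by backstepping. In several dimensions the method has mostly relied on a decomposition into one-dimensional problems \cite{Vazquez25}. On balls it covers reaction-diffusion equations with constant \cite{VK16} or radial \cite{VZQK} coefficients, one spherical harmonic at a time. For hyperbolic plants, Belhadjoudja treats a transport equation \cite{Bel1} and systems with collinear velocities \cite{Bel2}, one characteristic at a time. Neither decomposition applies to \eqref{eq:plant}: its coefficients couple the harmonics, and rays pass through each point in all directions. The Fredholm backstepping of \cite{GHMXZ} does not apply either, since it requires finitely many inputs and superlinearly growing eigenvalues.

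The closest work is that of Krstic \cite{Chain} on the heavy chain, which is the wave equation on a disk restricted to radial solutions. He constructs a Volterra transformation to the uniformly damped chain, shows that it translates the spectral parameter of the Bessel modes, and presents the chain as the simplest hyperbolic counterpart of the parabolic designs on balls. That is the case $n=2$, $a=b=c=0$ of \eqref{eq:plant}, on the harmonic of degree zero. We treat the whole equation. To our knowledge no backstepping transformation was available for it, even with $a=b=c=0$.

The mere existence of a rapidly stabilizing feedback is not new. For an exactly controllable wave equation one is obtained by inverting a weighted Gramian \cite{Komornik,Urquiza}. The question here is whether the plant can be carried to a target chosen in advance, by a transformation that proceeds from the centre toward the actuator.

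\subsection{Idea of the design}

At high frequency a free plane wave $e^{i\rho(t+x\cdot\omega)}$ becomes an approximate solution of \eqref{eq:plant} when it is multiplied by $e^{w}$, where
\begin{equation}\label{eq:w}
2\,\omega\cdot\nabla_xw+a+b\cdot\omega=0 .
\end{equation}
On a string there are two directions $\omega$, and the two factors $e^w$ are the exponential multipliers of one-dimensional backstepping. On a ball, a factor depending on $\omega$ acts nonlocally on the state, and nothing makes it Volterra.

We give $w$ one more variable, a unit vector $\eta\perp\omega$, and choose a solution of \eqref{eq:w} that has no negative Fourier modes under rotation of the pair $(\omega,\eta)$ in its own plane. Such a function defines an operator on the sphere of directions that never lowers the degree of a spherical harmonic. The corresponding operator on states is Volterra, for the same reason that the Bessel function $I_{k+1}$ is an integral of $I_k$ taken from the centre. Further transport equations make the error as smooth as desired, and a Carleman estimate removes it. The normalization $w=0$ at $x=0$ makes the result invertible.

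Several ingredients come from elsewhere. One-sided solutions of \eqref{eq:w} in the plane are the holomorphic integrating factors of Novikov \cite{Novikov} and of Salo and Uhlmann \cite{SU}. Lemma \ref{lem:PW} is a form of the Helgason--Ludwig support theorem \cite{Ludwig}. The representation of spherical harmonics by complex null vectors goes back to Laplace; see \cite{Sherman}. Carleman weights vanishing on a null cone were used by Shao \cite{Shao} and, for ultrahyperbolic operators, by Jena \cite{Jena}; we prove the version needed here. For a potential in the whole space, transformation operators triangular with respect to half-spaces are due to Faddeev \cite{Faddeev}.

\subsection{Contributions}

\begin{enumerate}
\item \emph{Backstepping is established for the wave equation on balls of every dimension $n\ge2$.} With the whole boundary actuated and arbitrary smooth lower-order terms, the closed loop is similar to the uniformly damped wave equation, at any rate (Theorem \ref{thm:rapid}).

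\item \emph{The kernel equations are solved without separation of variables.} Every equation \eqref{eq:plant} is Volterra equivalent to the free one, and so to every other (Theorem \ref{thm:kernel}). The terms removed include those of first order, which alter the amplitude of arbitrarily short waves by a different factor on each ray.

\item \emph{Without lower-order terms there is a closed form with the least possible overshoot.} It reduces on radial states to the spectral translation of \cite{Chain}, and it gives the bound $e^{-\lambda(t-2R)}$ in $L^2\times H^{-1}$ (Proposition \ref{prop:explicit}).
\end{enumerate}

\section{Energy and plane-wave variables}

Write $\bu=(u,v)$ for the state, with $v=u_t$, and put
\[
L=\Delta+b\cdot\nabla+c,\qquad A\bu=(v,\ Lu+av),\qquad A_0\bu=(v,\ \Delta u).
\]
These operators carry no boundary condition. They map $\X^s=H^s(B)\times H^{s-1}(B)$ into $\X^{s-1}$, where $H^s(B)$ consists of restrictions from $\R^n$. The energy space is $\X^1$. Under the bilinear pairing, the dual of $\X^s$ is
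\[
\Z^s=\bigl\{z=(z_1,z_2)\in H^{-s}(\R^n)\times H^{1-s}(\R^n):\ \operatorname{supp}z\subset\bar B\bigr\}.
\]
We norm $\Z^0=L^2\times H^1_0$ by $(\|z_1\|^2+\|\nabla z_2\|^2)^{1/2}$, and give $\X^0=L^2\times H^{-1}$ the dual norm. An unmarked norm of a function is its $L^2$ norm, and the superscript $t$ denotes the transpose.

\begin{definition}
An operator $T$ is \emph{Volterra} if, for every $r\le R$, $T\bu$ vanishes in $B_r$ whenever $\bu$ does. Equivalently, $T^t$ preserves support in $\bar B_r$ for every $r\le R$.
\end{definition}

For an integral operator this says that the integral extends over $|y|\le|x|$. Let $\Sp$ be the unit sphere and $\Hh_\ell$ the spherical harmonics of degree $\ell$, identified with homogeneous harmonic polynomials. Let $\Lambda$ be the operator equal to $\ell$ on $\Hh_\ell$. With $\hat z(\xi)=\int e^{i\xi\cdot x}z(x)\,dx$, the pairing of $z$ with a plane wave is
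\[
\F z(\rho,\omega)=\hat z_1(\rho\omega)+i\rho\,\hat z_2(\rho\omega),\qquad \rho\in\mathbb C,\ \omega\in\Sp .
\]

\begin{lemma}[Plane waves and support]\label{lem:PW}
For $r\le R$, $\F$ is a bijection from the pairs of distributions supported in $\bar B_r$ onto the entire functions $F:\mathbb C\to L^2(\Sp)$ that satisfy $\|F(\rho)\|\le C(1+|\rho|)^Ce^{r|\operatorname{Im}\rho|}$ for some $C$, and whose component in each $\Hh_\ell$ is $O(\rho^\ell)$ at $0$. Moreover,
\begin{equation}\label{eq:norm}
\|z\|_{\Z^s}^2\asymp\max_{\rho\in\mathbb C,\,|\rho|=2}\|F(\rho)\|^2+\int_{\R\setminus(-1,1)}|\rho|^{n-1-2s}\|F(\rho)\|^2d\rho .
\end{equation}
\end{lemma}

\emph{Proof.} The growth of $\F z$ is the Paley--Wiener bound. Its $k$th Taylor coefficient is a polynomial of degree at most $k$ in $\omega$, which gives the order of vanishing.

Conversely, $\hat z_1(\rho\omega)$ and $i\rho\hat z_2(\rho\omega)$ must be the even and odd parts of $F$ under $(\rho,\omega)\mapsto(-\rho,-\omega)$. The odd part vanishes at $\rho=0$, since $F(0)$ is constant on $\Sp$. So these formulas define tempered distributions $z_1,z_2$. The component of either $\hat z_1$ or $\hat z_2$ along $Y\in\Hh_\ell$ is $Y(\xi)g(\sqrt{\xi\cdot\xi})$, with $g$ even, entire and of the same growth as $F$. As $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$, the Paley--Wiener theorem puts the support of every component, hence of $z$, in $\bar B_r$. Plancherel's theorem and the maximum principle give \eqref{eq:norm}. \hfill$\square$

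\medskip
Let $\V$ be the manifold of orthonormal pairs $(\omega,\eta)$ in $\R^n$. Both $\V$ and $\Sp$ carry their invariant probability measures. A function on $\V$ has \emph{mode} $k$ if it is multiplied by $e^{ik\vartheta}$ under
\begin{equation}\label{eq:rot}
(\omega,\eta)\mapsto(\omega\cos\vartheta+\eta\sin\vartheta,\ \eta\cos\vartheta-\omega\sin\vartheta).
\end{equation}
The vector $\zeta=\omega-i\eta$ has mode $1$, and $\zeta\cdot\zeta=0$, $\zeta\cdot\bar\zeta=2$, $\omega=(\zeta+\bar\zeta)/2$. For $Y\in\Hh_\ell$ the average of $Y(\zeta)$ over $\eta$ is $c_\ell Y(\omega)$, with a constant $c_\ell>0$ computed in Appendix \ref{app:op}. For $\sigma\in C^\infty(\V)$ define
\[
\Op(\sigma)Y(\omega)=\frac1{c_\ell}\,\bigl[\text{average over $\eta\perp\omega$ of }\ \sigma(\omega,\eta)\,Y(\zeta)\bigr],\qquad Y\in\Hh_\ell .
\]
Let $\Omega_{jk}$ be the field induced on $\Sp$, or on $\V$, by the infinitesimal rotation $x_j\partial_k-x_k\partial_j$.

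\begin{lemma}[Operators on directions]\label{lem:op}
Let $\sigma,\sigma'\in C^\infty(\V)$.
\begin{enumerate}
\item[(a)] $\Op(\sigma)$ is bounded on $L^2(\Sp)$, with norm at most $C\|\sigma\|_{C^{k_0}}$ for some $k_0$ depending only on $n$, and $[\Omega_{jk},\Op(\sigma)]=\Op(\Omega_{jk}\sigma)$.
\item[(b)] $\Op(1)=I$, $\Op(g(\omega)\sigma)=g\Op(\sigma)$ and $\Op(\sigma\zeta_j)=\Op(\sigma)\Op(\zeta_j)$.
\item[(c)] If $\sigma$ has only modes $\ge m$, then $\Op(\sigma)\Hh_\ell\perp\Hh_{\ell'}$ for $\ell'<\ell+m$.
\item[(d)] $\Op(\sigma)\Op(\sigma')-\Op(\sigma\sigma')$ is compact.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:op}. For $m\in\mathbb Z$, let $\Sigma_m$ be the set of $\sigma\in C^\infty(\bar B\times\V)$ having only modes $\ge m$. For $\sigma\in\Sigma_m$ independent of $x$, define an operator $T_m(\sigma)$ on states by
\begin{equation}\label{eq:Tm}
\F\,T_m(\sigma)^tz=(i\rho)^{-m}\Op(\sigma)^t\F z .
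\end{equation}
A general $\sigma\in\Sigma_m$ is extended linearly in $x$ to a smooth periodic function and expanded in a Fourier series $\sum_ke_k(x)\sigma_k(\omega,\eta)$. We then set $T_m(\sigma)=\sum_ke_kT_m(\sigma_k)$. The first component of $T_m(\sigma)\bu$ is written $K_m(\sigma)\bu$.

\begin{lemma}[Volterra calculus]\label{lem:calc}
For $\sigma\in\Sigma_m$ and every $s$, $T_m(\sigma):\X^s\to\X^{s+m}$ is bounded and Volterra, and depends continuously on $\sigma\in C^\infty$. Its two components are $K_m(\sigma)$ and $K_m(\sigma)A_0$, and
\begin{subequations}\label{eq:rules}
\begin{align}
T_m(\sigma)A_0&=T_{m-1}(\sigma),\label{eq:rule1}\\
\partial_jT_m(\sigma)&=T_{m-1}(\omega_j\sigma)+T_m(\partial_{x_j}\sigma),\label{eq:rule2}\\
T_{m+1}(\sigma\zeta_j)&=T_m(\sigma)\,T_1(\zeta_j).\label{eq:rule3}
\end{align}
\end{subequations}
It commutes with $A_0$ if $\sigma$ is independent of $x$. It is real if $\overline{\sigma(x,\omega,-\eta)}=\sigma(x,\omega,\eta)$.
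\end{lemma}

\emph{Proof.} First let $\sigma$ be independent of $x$. For $Y\in\Hh_\ell$, Lemma \ref{lem:op}(c) shows that the pairing of $\F z(\rho)$ with $\Op(\sigma)Y$ is $O(\rho^{\ell+m})$. So the right side of \eqref{eq:Tm} is entire and meets the conditions of Lemma \ref{lem:PW} with the same $r$ as $z$. This is the Volterra property, and \eqref{eq:norm} gives the bound.

Under $\F$, the operators $A_0^t$ and $\partial_j^t$ become multiplication by $i\rho$ and by $i\rho\omega_j$. With Lemma \ref{lem:op}(b) this gives \eqref{eq:rules} and the commutation with $A_0$. The commutation identifies the second component. Conjugation of $z$ becomes $F(\rho)\mapsto\overline{F(-\rho)}$ for real $\rho$, and the stated symmetry makes $\Op(\sigma)$ real.

In general the $\sigma_k$ decrease rapidly in $C^\infty(\V)$, so the series converges and the assertions follow termwise. On smooth states $T_m(\sigma)\bu(x)=[T_m(\sigma(x,\cdot))\bu](x)$, so the choice of extension is immaterial. \hfill$\square$

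\section{Controller and closed-loop stability at a prescribed rate}

\subsection{Target and controller}

The target is the wave equation with uniform damping, clamped at the boundary,
\begin{equation}\label{eq:target}
\psi_{tt}+2\lambda\psi_t+\lambda^2\psi=\Delta\psi\ \text{ in }B,\qquad \psi=0\ \text{ on }\Gamma .
\end{equation}
Let $A_\lambda$ be the operator $A$ with the coefficients $(a,b,c)=(-2\lambda,0,-\lambda^2)$. Let $(Y_j)$ be an orthonormal basis of $L^2(\Gamma)$ made of real spherical harmonics.

\begin{theorem}[Rapid stabilization]\label{thm:rapid}
Let $n\ge2$, let $a,b,c$ be real and smooth on $\bar B$, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] There is a real operator $\T$, bounded and boundedly invertible on $\X^1$ and on $\X^0$, and Volterra together with its inverse, such that $\T A=A_\lambda\T$ on $\X^1$.
\item[(ii)] There are gains $k_j^0,k_j^1\in L^2(B)$ such that the feedback
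\begin{equation}\label{eq:fb}
U=\mathcal K(u,u_t)=\sum_jY_j\int_B\bigl(k_j^0\,u+k_j^1\,u_t\bigr)\,dx
\end{equation}
is bounded from $\X^1$ to $H^{1/2}(\Gamma)$, and $(\psi,\psi_t)=\T(u,u_t)$ carries the closed loop \eqref{eq:plant}, \eqref{eq:input}, \eqref{eq:fb} onto \eqref{eq:target}.
\item[(iii)] For each initial state $\bu(0)\in\X^1$ with $u(0)|_\Gamma=\mathcal K\bu(0)$, the closed loop has a unique solution in $C([0,\infty);\X^1)\cap C^1([0,\infty);\X^0)$, and
\begin{equation}\label{eq:decay}
\|\bu(t)\|_{\X^s}\le Me^{-\lambda t}\|\bu(0)\|_{\X^s},\qquad s=0,1,
\end{equation}
with $M$ independent of the state. These initial states are dense in $\X^0$, and the closed loop extends to a $C_0$ semigroup on all of $\X^0$ with the same bound.
\end{enumerate}
\end{theorem}

\emph{Proof.} Theorem \ref{thm:kernel} below gives invertible Volterra operators $\W$ and $\W_\lambda$ with $A\W=\W A_0$ and $A_\lambda\W_\lambda=\W_\lambda A_0$. Then $\T=\W_\lambda\W^{-1}$ satisfies (i).

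For $x=R\nu\in\Gamma$ put
\begin{equation}\label{eq:theta}
\theta(x)=\frac12\int_0^Ra(r\nu)\,dr,\qquad \beta(x)=\frac12\int_0^Rb(r\nu)\cdot\nu\,dr,\qquad \alpha=e^\beta\cosh(\theta+\lambda R)>0 .
\end{equation}
Lemma \ref{lem:trace}, applied to $\W$ and to $\W_\lambda$, shows that for $\phi\in C^\infty(\Gamma)$
\begin{equation}\label{eq:Ttrace}
\T^t(\phi\,\delta_\Gamma,0)-(\alpha\phi\,\delta_\Gamma,0)\in L^2(B)\times L^2(B),
\end{equation}
where $\delta_\Gamma$ is surface measure. For $\phi=Y_j/\alpha$, call this difference $-(k_j^0,k_j^1)$. Pairing with $\bu\in\X^1$, and writing $\psi$ for the first component of $\T\bu$, gives
\[
\int_B\bigl(k_j^0u+k_j^1v\bigr)=\int_\Gamma Y_j\,\bigl(u-\psi/\alpha\bigr).
\]
So \eqref{eq:fb} converges in $H^{1/2}(\Gamma)$ to the trace of $u-\psi/\alpha$. In particular $u|_\Gamma=\mathcal K\bu$ holds exactly when $\psi|_\Gamma=0$. This proves (ii).

The compatible states form the space $\T^{-1}(H_0^1\times L^2)$, which is dense in $\X^0$. The function $e^{\lambda t}\psi$ solves the free Dirichlet wave equation, which defines a unitary group on $H_0^1\times L^2$ and on $\X^0$. Applying $\T^{-1}$ gives (iii). \hfill$\square$

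\begin{remark}
The factor $\alpha$ takes the place of $\cosh2\lambda$ in the law for the chain \cite{Chain}. Its positivity is what allows $\psi|_\Gamma=0$ to be solved for the input, leaving only integrals of the state on the right of \eqref{eq:fb}.
\end{remark}

\subsection{Transformation in closed form}

For the plant without lower-order terms, no kernel equation needs to be solved. With $r=|x|$, $\Lambda$ acting on each sphere $|x|=r$, and $|\Sp|$ the area of the unit sphere, let
\begin{equation}\label{eq:Q}
Q(u,v)=\bigl(Pv,\ (r\partial_r-\Lambda+1)u\bigr),\qquad
Pv(x)=\frac1{|\Sp|}\int_{|y|<|x|}\frac{|x|^2-|y|^2}{|x-y|^n}\,v(y)\,dy .
\end{equation}

\begin{proposition}[Explicit transformation]\label{prop:explicit}
If $a=b=c=0$, then Theorem \ref{thm:rapid} holds with the transformation
\[
(\psi,\ \psi_t+\lambda\psi)=e^{\lambda Q}(u,u_t),
\]
and the closed loop satisfies
\begin{equation}\label{eq:sharp}
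\|\bu(t)\|_{\X^0}\le e^{2\lambda R}e^{-\lambda t}\|\bu(0)\|_{\X^0}.
\end{equation}
No choice of boundary inputs achieves \eqref{eq:sharp} on a dense set of initial states with a constant smaller than $e^{2\lambda R}$.
\end{proposition}

\emph{Proof.} On functions of angular degree $\ell$, Poisson's formula gives
\[
Pv=r^{2-n-\ell}\int_0^ry^{\ell+n-1}v\,dy,\qquad P^tz=r^\ell\int_r^Ry^{1-\ell}z\,dy .
\]
For $h$ of that degree, and for $k=-\ell$ or $k=\ell+n-2$, integration by parts gives
\[
\|(\partial_r+k/r)h\|^2=\|\nabla h\|^2+(k/R)\|h\|_{L^2(\Gamma)}^2 .
\]
Apply this to $P^tz$ with the first value of $k$ and to $Pv$ with the second, at first for data vanishing near $0$. We get $\|\nabla P^tz\|=\|rz\|$ and $\|\nabla Pv\|\le\|rv\|$. The transpose of $r\partial_r-\Lambda+1$ is $-(r\partial_r+\Lambda+n-1)$, and for $z\in H^1_0$
\[
\|(r\partial_r+\Lambda+n-1)z\|^2=\|r\nabla z\|^2-(n-1)\|z\|^2 .
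\]
Hence $\|Q\|\le R$ on $\X^0$. Since $P$ is bounded on $L^2$ and $\|\Lambda u\|\le R\|\nabla u\|$, $Q$ is also bounded on $\X^1$. It is Volterra by \eqref{eq:Q}.

On the polynomial $r^{2k}Y(x)$, $Y\in\Hh_\ell$, the operator $r\partial_r-\Lambda$ acts as $2k$, and $P$ acts as multiplication by $r^2/(2k+2\ell+n)$. Therefore $P\Delta=r\partial_r-\Lambda$ and $\Delta P=r\partial_r-\Lambda+2$. By density, $A_0Q-QA_0=I$ on $\X^1$, whence
\[
e^{\lambda Q}A_0=(A_0-\lambda)e^{\lambda Q}.
\]
This is the target equation for the pair $(\psi,\psi_t+\lambda\psi)$. When $\psi|_\Gamma=0$, the $\X^0$ norm of that pair decays exactly as $e^{-\lambda t}$. The bound $\|e^{\pm\lambda Q}\|\le e^{\lambda R}$ then gives \eqref{eq:sharp}.

For $Y\in\Hh_\ell$, the operator $Q^t$ sends each of $(Y\delta_\Gamma,0)$ and $(0,Y1_B)$ to $R$ times the other, modulo $\Z^0$. So \eqref{eq:Ttrace} holds for spherical harmonics $\phi$, with $\alpha=\cosh\lambda R$, and the law takes the form \eqref{eq:fb} as before.

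For the last assertion, fix $t_1<2R$. Let $\chi\ne0$ be a smooth free wave whose data at time $t_1/2$ have compact support in $B_{R-t_1/2}$. On $[0,t_1]$ it does not reach $\Gamma$, so $\int(u_t\chi-u\chi_t)\,dx$ is constant there whatever the input. The norm of this functional on $\X^0$ is $(\|\nabla\chi\|^2+\|\chi_t\|^2)^{1/2}$, which is constant too. Take initial states that nearly attain this norm. For them $\|\bu(t_1)\|_{\X^0}\ge(1-\varepsilon)\|\bu(0)\|_{\X^0}$, so the constant is at least $e^{\lambda t_1}$. \hfill$\square$

\medskip
For $n=2$, the operator $Q$ acts as $\partial_s$ on the radial states $(I_0(sr),sI_0(sr))$. Thus $e^{\lambda Q}$ extends the translation $s\mapsto s+\lambda$ of \cite{Chain} to all harmonics and dimensions.

\subsection{Boundary traces}

Let $\mathcal B\subset\Z^1$ consist of the functionals $z=(\phi_1\delta_\Gamma,\phi_21_B)+z'$ with $\phi_1,\phi_2\in C^\infty(\bar B)$ and $z'\in\Z^0$. Put $\gamma_\pm z=(\phi_1\pm\phi_2)|_\Gamma$. These two traces identify $\mathcal B/\Z^0$ with $C^\infty(\Gamma)^2$.

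\begin{lemma}[Boundary traces]\label{lem:trace}
For the operator $\W$ of Theorem \ref{thm:kernel}, $\W^t$ is a bijection of $\mathcal B$, and $\gamma_\pm\W^tz=e^{-\beta\mp\theta}\gamma_\pm z$, with $\theta,\beta$ as in \eqref{eq:theta}.
\end{lemma}

\emph{Proof.} The transpose of $\W-T_0(e^w)$ maps $\Z^1$ into $\Z^0$. So for the formula it suffices to treat $T_0(\sigma)$ with $\sigma=e^w$, and to take $z'=0$. The divergence theorem and stationary phase on $\Gamma$ give, for real $|\rho|\ge1$,
\[
\F z(\rho,\omega)=\sum_\pm E(\pm\rho)\,(\gamma_\pm z)(\pm R\omega)+O\bigl(|\rho|^{-(n+1)/2}\bigr),
\]
where $E(\rho)=(2\pi R/|\rho|)^{(n-1)/2}e^{i\rho R-i\pi(n-1)\operatorname{sgn}(\rho)/4}$. The error is controlled by finitely many derivatives of $\phi_1,\phi_2$. Insert this expansion in $\F T_0(\sigma)^tz=\sum_k\Op(\sigma_k)^t\F(e_kz)$ and use Lemma \ref{lem:op}(b). With the error now measured in $L^2(\Sp)$,
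\[
\F T_0(\sigma)^tz=\sum_\pm E(\pm\rho)\Op\bigl(\sigma(\pm R\omega,\omega,\eta)\bigr)^t\bigl[(\gamma_\pm z)(\pm R\,\cdot)\bigr]+O\bigl(|\rho|^{-(n+1)/2}\bigr).
\]
Integrating \eqref{eq:w} from the centre, where $w=0$, gives $w(\pm R\omega,\omega,\eta)=(-\beta\mp\theta)(\pm R\omega)$. This does not depend on $\eta$, so the two operators in the sum are multiplications. By \eqref{eq:norm}, an error of the stated size corresponds to an element of $\Z^0$, and the formula follows. Finally, $\W^t$ is bijective on $\Z^0$ and on $\mathcal B/\Z^0$, hence on $\mathcal B$. \hfill$\square$

\section{Kernels}

\subsection{Kernel existence and transform invertibility}

We look for $\W\bu=(K\bu,KA_0\bu)$. The identity $A\W=\W A_0$ is then equivalent to
\begin{equation}\label{eq:P}
\mathcal PK:=LK+aKA_0-KA_0^2=0 .
\end{equation}
In terms of the distribution kernels $K^u(x,y)$ and $K^v(x,y)$ acting on $u$ and $v$, this is the ultrahyperbolic system
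\[
(L_x-\Delta_y)K^u+a(x)\Delta_yK^v=0,\qquad (L_x-\Delta_y)K^v+a(x)K^u=0,
\]
to be solved with support in $|y|\le|x|$.

\begin{theorem}[Volterra equivalence]\label{thm:kernel}
Let $n\ge2$ and let $a,b,c$ be real and smooth on $\bar B$. There is a real operator $\W$, bounded and boundedly invertible on $\X^0$ and on $\X^1$, and Volterra together with its inverse, such that $A\W=\W A_0$ on $\X^1$. Moreover, $\W-T_0(e^w)$ is bounded from $\X^s$ to $\X^{s+1}$ for $s=0,1$, where $w\in\Sigma_0$ solves \eqref{eq:w} and vanishes at $x=0$.
\end{theorem}

The proof follows four lemmas. The first solves the transport equations, the next two remove a smooth error, and the last gives an approximate inverse.

\begin{lemma}[One-sided transport]\label{lem:transport}
For $g\in\Sigma_m$ there is $h\in\Sigma_{m+1}$ with $\omega\cdot\nabla_xh=g$ and $h=0$ at $x=0$.
\end{lemma}

\emph{Proof.} Extend $g$ to have compact support in $x\in\R^n$, using a real linear extension operator in $x$. As $\varepsilon\downarrow0$, in the sense of distributions on $\R^2$,
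\[
G_\varepsilon=\frac1{2\pi(\varepsilon t_1+it_2)}\ \longrightarrow\ G_0=\frac12\operatorname{sgn}(t_1)\,\delta(t_2)+\frac1{2\pi i}\,\mathrm{pv}\frac1{t_2},
\]
and $\partial_{t_1}G_0=\delta$. For $0\le\varepsilon<1$ set
\begin{equation}\label{eq:h}
h_\varepsilon(x,\omega,\eta)=\iint G_\varepsilon(t_1,t_2)\,g(x-t_1\omega-t_2\eta,\omega,\eta)\,dt_1dt_2 .
\end{equation}
Then $h_0$ is smooth on $\R^n\times\V$, its derivatives grow at most polynomially in $x$, and $\omega\cdot\nabla_xh_0=g$. Also $h_\varepsilon\to h_0$ locally uniformly.

To find the modes of $h_\varepsilon$, rotate the frame by \eqref{eq:rot} and change variables to $\mathsf z=e^{i\vartheta}(t_1+it_2)$. The spatial argument of $g$ becomes independent of $\vartheta$, and for $\varepsilon>0$
\[
G_\varepsilon=\frac{1}{\pi\bigl[(1+\varepsilon)e^{-i\vartheta}\mathsf z-(1-\varepsilon)e^{i\vartheta}\bar{\mathsf z}\bigr]}
=\frac{1}{\pi(1+\varepsilon)\mathsf z}\sum_{j\ge0}\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\bar{\mathsf z}}{\mathsf z}\Bigr)^je^{i(2j+1)\vartheta}.
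\]
So $h_\varepsilon$, and with it $h_0$, has only modes $\ge m+1$. Take $h=h_0-h_0|_{x=0}$. \hfill$\square$

\medskip
From now on $w\in\Sigma_0$ is the function constructed in this way from $g=-(a+b\cdot\omega)/2\in\Sigma_{-1}$. Since $\Sigma_0$ is a closed algebra, $e^{\pm w}\in\Sigma_0$. Since $\overline{G_0(t_1,-t_2)}=G_0(t_1,t_2)$, the operator $T_0(e^w)$ is real by Lemma \ref{lem:calc}.

For the next two lemmas put
\[
f=|x|^2-|y|^2,\qquad d=|x|^2+|y|^2,\qquad \Phi=\mu\ln f+\frac{\tau d}2,\qquad \|v\|_\Phi^2=\iint_{f>0}e^{2\Phi}|v|^2 ,
\]
and let $\nabla$ be the gradient in both variables.

\begin{lemma}[Carleman estimate]\label{lem:carleman}
If $\tau\ge1$ and $\mu\ge\max(3,8\tau R^2)$, then for all $v\in C_c^\infty(B\times\R^n)$
\[
\tau\bigl(\|v\|_\Phi^2+\|\nabla v\|_\Phi^2\bigr)\le2\,\|(\Delta_x-\Delta_y)v\|_\Phi^2 .
\]
\end{lemma}

The proof is in Appendix \ref{app:carleman}.

\begin{lemma}[Removal of a smooth error]\label{lem:error}
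There is $m_0$, depending on $a,b,c,n,R$, with the following property. For $m\ge m_0$ and $g\in\Sigma_m$, some bounded Volterra operator $K:\X^1\to L^2(B)$ satisfies $\mathcal PK=K_m(g)$ on smooth states.
\end{lemma}

\emph{Proof.} For $v_0,v_1\in C_c^\infty(B\times\R^n)$ put
\[
g_0=(L_x^t-\Delta_y)v_0+a(x)v_1,\qquad g_1=(L_x^t-\Delta_y)v_1+a(x)\Delta_yv_0 .
\]
Let $\mathcal N^2$ be the sum of $\|v\|_\Phi^2+\|\nabla v\|_\Phi^2$ over $v=v_0,\partial_{y_1}v_0,\dots,\partial_{y_n}v_0,v_1$. Apply Lemma \ref{lem:carleman} to each of these functions. Because the coefficients do not depend on $y$, we obtain
\[
\tau\mathcal N^2\le C\,\|(g_0,\nabla_yg_0,g_1)\|_\Phi^2+C\mathcal N^2,
\]
with $C$ independent of $\tau$ and $\mu$. Fix $\tau\ge C+1$, then an admissible integer $\mu$, and let $m_0=2\mu+2n$.

The kernel of $K_m(g)$ is the pair $F(x,\cdot)=T_m(g)^t(\delta_x,0)$. Since $(\delta_x,0)$ is bounded in $\Z^n$, this kernel is bounded in $H^{m-n}(\R^n)^2\subset C^{2\mu}(\R^n)^2$, uniformly in $x$. It is supported in $|y|\le|x|$. Taylor's formula gives $|F|\le C(|x|-|y|)^{2\mu}\le Cf^\mu$ there. Hence
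\[
\Bigl|\iint F\cdot(v_0,v_1)\Bigr|\le C\mathcal N\le C'\,\|(g_0,\nabla_yg_0,g_1)\|_\Phi .
\]
By the Riesz theorem there are square integrable $H_0,H,H_1$, vanishing for $|y|>|x|$, with
\[
\iint F\cdot(v_0,v_1)=\iint\bigl(H_0g_0+H\cdot\nabla_yg_0+H_1g_1\bigr).
\]
Define $K\bu(x)=\int(H_0u+H\cdot\nabla u+H_1v)\,dy$. For $(v_0,v_1)=z(x)\bu(y)$ we have $(g_0,g_1)=(L^tz)\bu+az\,A_0\bu-z\,A_0^2\bu$. The last identity is then $\mathcal PK\bu=K_m(g)\bu$, tested against $z\in C_c^\infty(B)$. \hfill$\square$

\begin{lemma}[Approximate inverse]\label{lem:inverse}
The operators $T_0(e^{\pm w})T_0(e^{\mp w})-I$ are compact on $\X^0$ and on $\X^1$.
\end{lemma}

Lemma \ref{lem:op}(d) alone does not give this, since an operator compact in the directions need not be compact on states. The difference is carried by waves passing through the centre, and on their rays $w$ does not depend on $\eta$.

\medskip
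\emph{Proof.} The operators are bounded on $\X^2$, so by interpolation it suffices to prove compactness on $\X^0$.

\emph{Reduction to polynomials.} Let $\mathcal R$ be the algebra of those $\sigma\in\Sigma_0$ that are polynomial in $x$ and for which $\sigma(t\omega,\omega,\eta)$ is independent of $\eta$ for all real $t$. By \eqref{eq:h}, $w$ is defined for all $x\in\R^n$. Convolve it in $x$ with a narrow Gaussian, take a Taylor polynomial of high degree, and subtract the value at $0$. This approximates $w$ in $C^\infty(\bar B\times\V)$ by polynomials $\tilde w\in\Sigma_0$ that vanish at $0$ and have $\omega\cdot\nabla_x\tilde w$ independent of $\eta$. Such polynomials lie in $\mathcal R$, so $e^{\pm w}$ lie in the closure of $\mathcal R$. By continuity it suffices to show that $T_0(\sigma)T_0(\sigma')-T_0(\sigma\sigma')$ is compact for $\sigma,\sigma'\in\mathcal R$. We show that its transpose sends weakly null sequences in $\Z^0$ to null sequences.

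\emph{Sequences at high frequency.} Let $\mathcal L=L^2(\R\times\Sp,|\rho|^{n-1}d\rho\,d\omega)$. By Plancherel's theorem, $\F:\Z^0\to\mathcal L$ is a multiple of an isometry. Put $p=-i\partial_\rho$ and $q_{jk}=-i\rho^{-1}\Omega_{jk}$. Let $\mathcal E$ be the space of sequences of smooth functions $F_l$ with two properties: $F_l=0$ for $|\rho|\le\rho_l$, where $\rho_l\to\infty$; and every finite product of the operators $p,q_{jk}$, including the empty one, sends $(F_l)$ to a bounded sequence in $\mathcal L$. Two sequences are identified when their difference tends to $0$ in $\mathcal L$.

The operators $p$ and $q_{jk}$ act on $\mathcal E$, and by Lemma \ref{lem:op}(a) so does $\Op(s)^t$ for $s\in C^\infty(\V)$. They respect the identification, because integration by parts gives $\|pF_l\|^2+\|q_{jk}F_l\|^2\le C\|F_l\|$. The commutator of $p$ or $q_{jk}$ with any of these operators is zero or carries an extra factor $\rho^{-1}$. Hence on $\mathcal E$ the operators $p,q_{jk}$ commute with each other and with every $\Op(s)^t$. Furthermore,
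\begin{equation}\label{eq:Cq}
C_0\,q_{jk}=0\ \text{ on }\mathcal E
\end{equation}
whenever $C_0$ is a polynomial in operators $\Op(s)^t$ that is compact on $L^2(\Sp)$. Indeed, $C_0$ is a norm limit of operators $C_1$ with smooth kernels. For those, $C_1\Omega_{jk}$ is bounded, so $\|C_1q_{jk}F_l\|=O(\rho_l^{-1})$.

\emph{The product.} Let $z^l\rightharpoonup0$ in $\Z^0$. Then $\F z^l\to0$ locally uniformly. Cutting off $|\rho|\lesssim\rho_l$, with $\rho_l\to\infty$ slowly, changes $\F z^l$ by $o(1)$ in $\mathcal L$. The result is an element of $\mathcal E$, because the supports of the $z^l$ are bounded. Write $\partial_{\xi_j}$ in polar coordinates and use $z_2^l\to0$ in $L^2$. This shows that multiplication of $z^l$ by $x_j$ acts on that element as
\[
p\,\omega_j+\sum_kq_{kj}\,\omega_k .
\]
Substitute this expression for $x_j$ in $\sigma$, treating $p$ and $q=(q_{kj})$ as commuting variables, and write the result as $\sum p^mq^\gamma s_{m\gamma}(\omega,\eta)$. By \eqref{eq:Tm} and Lemma \ref{lem:op}(b), $T_0(\sigma)^t$ acts as $\sum p^mq^\gamma\Op(s_{m\gamma})^t$. The same holds for $\sigma'$ and for $\sigma\sigma'$. So the transpose of $T_0(\sigma)T_0(\sigma')-T_0(\sigma\sigma')$ acts as the finite sum
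\[
\sum p^{m+m'}q^{\gamma+\gamma'}\Bigl[\Op(s_{m\gamma})\Op(s'_{m'\gamma'})-\Op(s_{m\gamma}s'_{m'\gamma'})\Bigr]^t .
\]
If $\gamma=0$, then $s_{m\gamma}$ is independent of $\eta$ because $\sigma\in\mathcal R$, and the bracket is zero by Lemma \ref{lem:op}(b). If $\gamma\ne0$, the term vanishes by Lemma \ref{lem:op}(d) and \eqref{eq:Cq}. \hfill$\square$

\subsection{Construction of the transformation}

\emph{Proof of Theorem \ref{thm:kernel}.} Extend $a,b,c$ smoothly to a larger concentric ball $B'$. We work on $B'$ first, and take $m_0$ from Lemma \ref{lem:error} for that ball.

\emph{Approximate solution.} By \eqref{eq:rule1} and \eqref{eq:rule2}, for $\sigma\in\Sigma_m$,
\begin{equation}\label{eq:Psymbol}
\mathcal PK_m(\sigma)=K_{m-1}(\mathcal D\sigma)+K_m(L\sigma),\qquad \mathcal D=2\,\omega\cdot\nabla_x+a+b\cdot\omega .
\end{equation}
By \eqref{eq:w}, $\mathcal D(e^wh)=2e^w\,\omega\cdot\nabla_xh$. Start from $\sigma^{(0)}=e^w$, for which $\mathcal D\sigma^{(0)}=0$. Given $\sigma^{(j)}\in\Sigma_j$, apply Lemma \ref{lem:transport} to $-\frac12e^{-w}L\sigma^{(j)}$ and multiply the solution by $e^w$. This gives $\sigma^{(j+1)}\in\Sigma_{j+1}$ with $\mathcal D\sigma^{(j+1)}=-L\sigma^{(j)}$. With $N=m_0+4$, the sum of the identities \eqref{eq:Psymbol} telescopes:
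\[
\mathcal P\sum_{j=0}^NK_j(\sigma^{(j)})=K_N(g),\qquad g=L\sigma^{(N)}\in\Sigma_N .
\]

\emph{Exact solution.} For $J\in\{1,\dots,n\}^4$ let
\[
g_J=2^{-4}\,\bar\zeta_{J_1}\cdots\bar\zeta_{J_4}\,g\in\Sigma_{m_0},\qquad S_J=T_1(\zeta_{J_1})\cdots T_1(\zeta_{J_4}).
\]
Each $S_J$ is Volterra, commutes with $A_0$, and gains four derivatives. By $\zeta\cdot\bar\zeta=2$ and \eqref{eq:rule3}, $K_N(g)=\sum_JK_{m_0}(g_J)S_J$. Lemma \ref{lem:error} gives $K^J$ with $\mathcal PK^J=-K_{m_0}(g_J)$. Then $K'=\sum_JK^JS_J$ is Volterra, is bounded from $\X^{-3}(B')$ to $L^2(B')$, and satisfies $\mathcal PK'=-K_N(g)$.

That equation reads $LK'=K'A_0^2-aK'A_0-K_N(g)$, and its right side is bounded from $\X^{-1}(B')$ to $L^2(B')$. By interior elliptic regularity, $K'$ is bounded from $\X^{-1}(B')$ to $H^2(B)$. Being Volterra, it depends there only on the restriction of the state to $B$. On $B$, therefore, $(K',K'A_0)$ is bounded from $\X^0$ to $\X^2$.

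Let $\W$ be the real part of the operator
\[
\sum_{j=0}^NT_j(\sigma^{(j)})+(K',\,K'A_0).
\]
It is Volterra. Since \eqref{eq:P} has real coefficients, $A\W=\W A_0$ holds on smooth states, and by density on $\X^1$. Since $T_0(e^w)$ is real, $\W-T_0(e^w)$ maps $\X^s$ into $\X^{s+1}$ for $s=0,1$.

\emph{Invertibility.} Fix $s\in\{0,1\}$. The difference $\W-T_0(e^w)$ is compact on $\X^s$. By Lemma \ref{lem:inverse},
\[
\W\,T_0(e^{-w})=I+C_+,\qquad T_0(e^{-w})\,\W=I+C_-,
\]
with $C_\pm$ compact and Volterra.

Consider the subspaces of $\Z^s$ defined by support in $\bar B_r$, $0\le r\le R$. For $r<R$ each is the intersection of the larger ones. For $r>0$ each is, by dilation, the closure of the union of the smaller ones. The one at $r=0$ is $\{0\}$, since for $n\ge2$ no nonzero element of $H^{-1}(\R^n)$ is supported at a point. These subspaces therefore form a continuous nest. By Ringrose's theorem \cite{Ringrose}, a compact operator that leaves every member of a continuous nest invariant has spectral radius zero. This applies to $C_\pm^t$.

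Hence the Neumann series of $(I+C_\pm)^{-1}$ converge in norm, and their sums are Volterra. So $\W$ has a right inverse and a left inverse, and $\W^{-1}=T_0(e^{-w})(I+C_+)^{-1}$ is Volterra. \hfill$\square$

\section{Conclusions}

On a ball actuated over its whole boundary, smooth anti-damping, drift and potential can be removed or assigned at will by a Volterra transformation, as on a string. The coefficients need no symmetry. What replaces separation of variables is the one-sided solution of a transport equation in each plane.

The result has limits. The proof uses the spherical shape of the domain, a constant wave speed, a scalar equation and smooth coefficients. With variable coefficients, the terms $\sigma^{(j)}$ are given by quadratures, but the last smoothing correction comes from a duality argument, and we have not estimated the constant $M$ in \eqref{eq:decay}. A closed form and the optimal constant are obtained only for the plant without lower-order terms. Whether any domain other than a ball admits the same equivalence is left open.

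\appendix

\section{Proof of Lemma \ref{lem:op}}\label{app:op}

Let $\kappa=(n-2)/2$. By the Funk--Hecke formula, for $Y\in\Hh_\ell$ the average over $\eta$ of $Y(\omega\cos\vartheta+\eta\sin\vartheta)$ is $Y(\omega)$ times the normalized Gegenbauer polynomial
\[
\frac{C^\kappa_\ell(\cos\vartheta)}{C^\kappa_\ell(1)}=\sum_{j=0}^\ell\pi_{\ell j}\,e^{i(\ell-2j)\vartheta},\qquad \pi_{\ell j}=\binom\ell j\frac{(\kappa)_j(\kappa)_{\ell-j}}{(2\kappa)_\ell}.
\]
For $n=2$ the left side is read as $\cos\ell\vartheta$, and the $\pi_{\ell j}$ are its Fourier coefficients. So $Y(\omega)$, as a function on $\V$, has the modes $\ell-2j$, with squared norms $\pi_{\ell j}\|Y\|^2$. Its top mode is $2^{-\ell}Y(\zeta)$, whose average over $\eta$ is $\pi_{\ell0}Y$. Hence
\[
c_\ell=2^\ell\pi_{\ell0},\qquad \|Y(\zeta)/c_\ell\|^2=\|Y\|^2/\pi_{\ell0}.
\]
Part (c) follows: $\sigma Y(\zeta)$ has modes $\ge\ell+m$, while an element of $\Hh_{\ell'}$ has modes $\le\ell'$.

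The first two identities of (b) are immediate. For the third, write $x_jY=\omega_j^+Y+|x|^2\omega_j^-Y$ with $\omega_j^\pm Y\in\Hh_{\ell\pm1}$. Since $\zeta\cdot\zeta=0$, we have $\zeta_jY(\zeta)=(\omega_j^+Y)(\zeta)$. Thus $\Op(\sigma\zeta_j)=\Op(\sigma)Z_j$, where $Z_j=(c_{\ell+1}/c_\ell)\,\omega_j^+$ on $\Hh_\ell$. Taking $\sigma=1$ identifies $Z_j$ with $\Op(\zeta_j)$. In particular
\begin{equation}\label{eq:mono}
\Op(\omega^\gamma\zeta^\delta)=\omega^\gamma Z^\delta .
\end{equation}

For (a), first let $\sigma$ be a polynomial of degree at most $D$ in $(\omega,\eta)$, equivalently in $(\omega,\zeta)$. By \eqref{eq:mono}, $\Op(\sigma)$ couples $\Hh_\ell$ only to those $\Hh_{\ell'}$ with $|\ell-\ell'|\le D$. The modes of $\sigma Y(\zeta)$ are at least $\ell-D$, so only the modes $\ell'-2j$ with $j\le D$ of an element of $\Hh_{\ell'}$ contribute. The block from $\Hh_\ell$ to $\Hh_{\ell'}$ therefore has norm at most
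\[
\|\sigma\|_\infty\Bigl(\sum_{j\le D}\pi_{\ell'j}\big/\pi_{\ell0}\Bigr)^{1/2}.
\]
For $n\ge3$, Stirling's formula gives $\pi_{\ell j}\asymp(1+j)^{\kappa-1}(1+\ell-j)^{\kappa-1}(1+\ell)^{1-2\kappa}$. For $n=2$ we have $\pi_{\ell0}\ge\frac12$ and $\pi_{\ell j}\le1$. In both cases the ratios are at most $C(1+D)^C$, uniformly in $\ell$. Summing over the $2D+1$ diagonals gives $\|\Op(\sigma)\|\le C(1+D)^C\|\sigma\|_\infty$.

By Jackson's theorem, a smooth $\sigma$ is a sum of polynomials of degrees $D=2^j$ with supremum norms at most $C_kD^{-k}\|\sigma\|_{C^k}$. For large $k$ this proves the bound. The commutator formula holds because $\Op$ is equivariant under rotations.

For (d), by (a) and \eqref{eq:mono} it suffices that each $[Z_j,\omega_k]$ be compact. Since $c_{\ell+1}/c_\ell\to2$, the operator $Z_j-2\omega_j^+$ is compact. Also $2\omega_j^+=\omega_j+[\Lambda,\omega_j]$, and $\Lambda=(\kappa^2-\Delta_\Sp)^{1/2}-\kappa$ is a pseudodifferential operator of order one. So $[\omega_j^+,\omega_k]$ has order $-1$ and is compact. \hfill$\square$

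\section{Proof of Lemma \ref{lem:carleman}}\label{app:carleman}

We may take $v$ real. We may also take it compactly supported in $\{f>0\}$, since a cutoff at $f\sim\varepsilon$ produces errors of order $\varepsilon^{\mu-2}$. Let $\Box=\Delta_x-\Delta_y$ and $S_\pm=x\cdot\nabla_x\pm y\cdot\nabla_y$. Then
\[
S_+f=2f,\quad S_+d=2d,\quad S_-f=2d,\quad S_-d=2f,\quad \operatorname{div}S_+=2n,\quad \operatorname{div}S_-=0 .
\]
For $h=e^\Phi v$ we have $e^\Phi\Box v=\Box h-2\mathcal Mh+Vh$, where
\[
\mathcal Mh=\frac{2\mu}f\bigl(S_+h+(n-2)h\bigr)+\tau S_-h,\qquad V=\frac{4\mu(\mu-1+\tau d)}f+\tau^2f .
\]
Integrate $\Box h\,\mathcal Mh$ by parts. The terms in $|\nabla_xh|^2-|\nabla_yh|^2$ cancel. Using $\Box f^{-1}=-4(n-2)f^{-2}$ for the first equality and $\operatorname{div}(f^{-2}S_+)=2(n-2)f^{-2}$ for the second,
\[
\iint\Box h\,\mathcal Mh=4\mu\iint\frac{(S_+h)^2-(n-2)^2h^2}{f^2}-\tau\|\nabla h\|^2
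=\frac1\mu\|\mathcal Mh-\tau S_-h\|^2-\tau\|\nabla h\|^2 .
\]
Likewise $\iint Vh\,\mathcal Mh=-\iint V_1h^2$, with
\[
V_1=\frac\mu f(S_+V+2V)+\frac\tau2S_-V=\frac{4\mu\tau d\,(\mu+1-\tau d)}{f^2}+8\mu\tau^2+\tau^3d .
\]
Therefore
\[
-\iint e^\Phi\Box v\;\mathcal Mh=2\|\mathcal Mh\|^2-\frac1\mu\|\mathcal Mh-\tau S_-h\|^2+\tau\|\nabla h\|^2+\iint V_1h^2 .
\]
On the support of $h$ we have $\tau d\le2\tau R^2\le\mu/4$ and $|S_-h|^2\le d\,|\nabla h|^2$. So the subtracted term is at most $\|\mathcal Mh\|^2+\frac\tau2\|\nabla h\|^2$. The left side is at most $\frac14\|\Box v\|_\Phi^2+\|\mathcal Mh\|^2$. Hence
\[
\frac\tau2\|\nabla h\|^2+\iint V_1h^2\le\frac14\|\Box v\|_\Phi^2 .
\]
Finally $V_1\ge3\mu^2\tau d/f^2+\tau^3d+\tau$, while $|\nabla\Phi|^2\le8\mu^2d/f^2+2\tau^2d$. These give
\[
\tau e^{2\Phi}\bigl(v^2+|\nabla v|^2\bigr)\le2\tau|\nabla h|^2+7V_1h^2,
\]
and the lemma follows. \hfill$\square$

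\begin{thebibliography}{99}

\bibitem{Bel1} M.~C. Belhadjoudja, Backstepping control of first-order hyperbolic equations in arbitrary dimensions with non-trapping characteristics, arXiv:2605.25217, 2026.

\bibitem{Bel2} M.~C. Belhadjoudja, Backstepping control of multidimensional coupled first-order hyperbolic PDEs with collinear velocities, arXiv:2606.10539, 2026.

\bibitem{Faddeev} L.~D. Faddeev, Inverse problem of quantum scattering theory. II, \emph{J. Soviet Math.} 5 (1976), 334--396.

\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang and C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941, 2026.

\bibitem{Jena} V.~K. Jena, Carleman estimate for ultrahyperbolic operators and improved interior control for wave equations, arXiv:2006.16199, 2020.

\bibitem{Komornik} V. Komornik, Rapid boundary stabilization of linear distributed systems, \emph{SIAM J. Control Optim.} 35 (1997), 1591--1613.

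\bibitem{Chain} M. Krstic, The heavy chain PDE: rapid stabilization by backstepping, arXiv:2609.14947, 2026.

\bibitem{Ludwig} D. Ludwig, The Radon transform on Euclidean space, \emph{Comm. Pure Appl. Math.} 19 (1966), 49--81.

\bibitem{Novikov} R.~G. Novikov, An inversion formula for the attenuated X-ray transformation, \emph{Ark. Mat.} 40 (2002), 145--167.

\bibitem{Ringrose} J.~R. Ringrose, Super-diagonal forms for compact linear operators, \emph{Proc. London Math. Soc.} 12 (1962), 367--384.

\bibitem{SU} M. Salo and G. Uhlmann, The attenuated ray transform on simple surfaces, \emph{J. Differential Geom.} 88 (2011), 161--187.

\bibitem{Shao} A. Shao, On Carleman and observability estimates for wave equations on time-dependent domains, \emph{Proc. London Math. Soc.} 119 (2019), 998--1064.

\bibitem{Sherman} T.~O. Sherman, Fourier analysis on the sphere, \emph{Trans. Amer. Math. Soc.} 209 (1975), 1--31.

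\bibitem{SCK} A. Smyshlyaev, E. Cerpa and M. Krstic, Boundary stabilization of a 1-D wave equation with in-domain antidamping, \emph{SIAM J. Control Optim.} 48 (2010), 4014--4031.

\bibitem{Urquiza} J.~M. Urquiza, Rapid exponential feedback stabilization with unbounded control operators, \emph{SIAM J. Control Optim.} 43 (2005), 2233--2244.

\bibitem{Vazquez25} R. Vazquez, Backstepping control laws for higher-dimensional PDEs: spatial invariance and domain extension methods, arXiv:2503.00225, 2025.

\bibitem{VK16} R. Vazquez and M. Krstic, Explicit output-feedback boundary control of reaction-diffusion PDEs on arbitrary-dimensional balls, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1078--1096.

\bibitem{VZQK} R. Vazquez, J. Zhang, J. Qi and M. Krstic, Kernel well-posedness and computation by power series in backstepping output feedback for radially-dependent reaction-diffusion PDEs on multidimensional balls, \emph{Systems Control Lett.} 177 (2023).

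\end{thebibliography}

\end{document}
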